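\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calK}{\mathcal{K}}
\allowdisplaybreaks

\begin{document}
\title{On the Existence of Markovian Information Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The auditing framework of Oren-Loberman, Azar and Huleihel gives each edge of a social network a type, and postulates that the types along every directed path from the source form a Markov chain with a given transition matrix. Since paths overlap, a probability law with this property need not exist. We ask which transition matrices admit one on every network. We prove that they are exactly those whose stationary chain is a two-block factor, that is, can be produced by classifying pairs of i.i.d.\ user features. Restricting to acyclic networks of large girth does not enlarge the class. For at most four types, the condition reduces to a matrix identity. Our main result is that no such criterion exists in general: for a fixed, sufficiently large number of types, the problem is undecidable. In particular, no algorithm decides whether a finite Markov chain is a two-block factor of an i.i.d.\ sequence.
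\end{abstract}

\section{Introduction}

A platform that wants to stop a false story has to recognize it while it is still spreading. False and true stories travel differently \cite{VRA}, which suggests deciding from the pattern of retweets alone. A sequential test of this kind is optimal only relative to a probability law for the retweets, so it matters which laws are available.

Wei, Kang, Wang and Ying \cite{Wei} sort the edges of the network into finitely many types, and treat the observed types as a single Markov chain. Oren-Loberman, Azar and Huleihel \cite{OAH} bring in the graph. In their model, the types along \emph{each} directed path from the source form a Markov chain, whose transition matrix depends on whether the story is genuine. Toma and Huleihel \cite{TH} extend this to several classes of stories. On a tree, such a law can be generated edge by edge. However, the graphs in \cite{OAH} contain users who are reached along several paths, and the posterior recursion derived there averages over these paths. An edge that leaves such a user must continue several Markov chains at once. This raises a question which, to our knowledge, has not been considered:

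\vspace{0.2cm}
\noindent\fbox{\parbox{0.97\textwidth}{\emph{For which transition matrices does every network admit a random assignment of edge types that is Markov along all paths from the source?}}}
\vspace{0.2cm}

The answer involves two-block factors, the processes of the form $f(X_i,X_{i+1})$ with $X_i$ i.i.d. These are one-dependent, and the converse was disproved in \cite{AGKV}. Aaronson, Gilat and Keane \cite{AGK} showed that the converse holds for stationary Markov chains with at most four states, and fails for a chain with five. An eight-state counterexample appears in \cite{BGM}. Mat\'u\v{s} \cite{Matus} identified two-block factors with the superdiagonals of dissociated exchangeable arrays, and derived an inequality that rules out the five-state chain. See \cite{HL,CT} for later work on finite dependence. We know of no earlier characterization beyond four states, and of no hardness result for the problem.

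We first show that a transition matrix can be used on every network if and only if its stationary chain is a two-block factor. It is enough to test acyclic networks of arbitrarily large girth, so being locally a tree does not help. We then prove that this property is undecidable, even for one-dependent chains with a fixed number of states. Consequently, the four-state criterion of \cite{AGK} has no effective extension to all state spaces, and no finite list of polynomial inequalities describes the two-block factors among chains with that many states.

Undecidability is known for inequalities between subgraph densities \cite{HN}, where one may prescribe the densities of complicated graphs. Here only directed paths are seen, and their law is determined by that of two consecutive edges. The difficulty is to force an unbounded computation into the features while leaving no trace of it in the process. For this we borrow two ideas. One is to let a neighbor act as a measurement setting, as in \cite{Fritz}. The other is to check a secret through a few of its additive shares, as in zero-knowledge proofs \cite{BGKW,IKOS}. Our first theorem uses the Ramsey argument of \cite{TW} and a passage to large girth in the spirit of \cite{Erdos,FV}. Its closest relatives are \cite{Matus} and the convergence theorem for causal inflation \cite{NW}.

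\paragraph{Notation.} We write $[n]=\{1,\ldots,n\}$, and $\ind\{\cdot\}$ for an indicator. Paths are directed and have distinct vertices. The girth of a directed graph is that of the underlying undirected graph. Every transition matrix $\alpha$ is assumed irreducible and aperiodic. Its entries are $\alpha(z'|z)$, its stationary law is $\pi$, and $\Pi$ is the matrix with all rows equal to $\pi$. The stationary chain is one-dependent exactly when $\alpha^2=\Pi$.

\section{Problem Formulation}

\paragraph{Networks and flows.} A \emph{network} is a finite directed graph with a source $s$. Its vertices are called users. Fix a set of $Z\ge2$ edge types, an initial law $\eta$, and a transition matrix $\alpha$. A network \emph{carries} $(\eta,\alpha)$ if there are random types $W_e$, one for each edge, such that every path $e_1,\ldots,e_n$ from $s$ satisfies
\[
\mathbb P(W_{e_1}=z_1,\ldots,W_{e_n}=z_n)=\eta(z_1)\prod_{i=2}^n\alpha(z_i|z_{i-1}).
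\]
This is the model of \cite{OAH} under one hypothesis, with each edge having a single type, as their edge classifier prescribes. Nothing else is required of the joint law. We call $\alpha$ \emph{universal} if every network carries $(\eta,\alpha)$ for some $\eta$, which may depend on the network.

\paragraph{Layered networks.} Suppose that each edge has the same position in all source paths that contain it. Then every pair $(\eta,\alpha)$ is carried: run one copy of the chain, and give its $i$th value to all edges in position $i$. If instead some edge has two positions $i\ne j$, then $\eta\alpha^{i-1}=\eta\alpha^{j-1}$ is necessary. This is a nontrivial polynomial condition, so the network carries only a Lebesgue-null set of pairs.

\paragraph{Feature models.} In a \emph{feature model}, users have i.i.d.\ features in an arbitrary probability space. Given the features, edges receive independent types, and an edge from feature $x$ to feature $x'$ has type $z$ with probability $T_z(x,x')$. The \emph{path process} is the sequence of types along $X_1\to X_2\to\cdots$. Path processes have the same laws as two-block factors, because the randomness of an edge can be appended to the feature of its tail.

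\section{Main Results}

\subsection{Universal transition matrices}

\begin{theorem}[Characterization]\label{thm:char}
For any transition matrix $\alpha$ and any $g\ge3$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every network carries $(\pi,\alpha)$.
\item[(ii)] Every acyclic network of girth at least $g$ carries $(\eta,\alpha)$ for some $\eta$.
\item[(iii)] The stationary chain with matrix $\alpha$ is a two-block factor.
\end{enumerate}
In particular, each of them is equivalent to universality.
\end{theorem}

Let $\mathcal G_5$ be the path $s\to v_1\to v_2\to v_3\to v_4$ together with the shortcut $v_1\to v_3$.

\begin{corollary}[Few types]\label{cor:four}
A universal matrix satisfies $\alpha^2=\Pi$. For $Z\le4$, universality is equivalent to this identity, and also to $\mathcal G_5$ carrying $(\pi,\alpha)$.
\end{corollary}

\subsection{Undecidability}

With few types, one network with five users thus tests all networks. Our main result shows that nothing similar holds with many types.

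\begin{theorem}[Undecidability]\label{thm:main}
There is a constant $Z_0$ such that the following hold for every fixed $Z\ge Z_0$.
\begin{enumerate}
\item[(i)] No algorithm decides whether a given rational $Z\times Z$ transition matrix is universal, or equivalently, whether its stationary chain is a two-block factor. The problem is co-r.e.-complete, even for matrices with $\alpha^2=\Pi$.
\item[(ii)] The set of universal $Z\times Z$ matrices is not semialgebraic.
\item[(iii)] For every $n$, there is a non-universal $Z\times Z$ matrix $\alpha$ such that all networks with at most $n$ users carry $(\pi,\alpha)$.
\end{enumerate}
\end{theorem}

The proof encodes infinite linear systems in transition matrices. Let $\Sigma$ be a finite nonempty alphabet, and let $\varnothing$ be the empty word. Pairs of words $\bu\in\Sigma^*\times\Sigma^*$ are concatenated coordinatewise, and $|\bu|$ is the total length. A \emph{series} is a real function $G$ of such pairs. For a pair $\bb$, the series $\bb G$ has value $G(\bu)$ at $\bb\bu$, and vanishes at pairs that do not begin with $\bb$. The series $\mathbf 1$ is the indicator of $(\varnothing,\varnothing)$.

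A \emph{word system} consists of finitely many equations in finitely many unknown series $G_\rho$. The left side of each equation is a finite sum of terms $w\,\bb G_\rho$, where both words in $\bb$ have length at most one. The right side is $c\mathbf 1$. All coefficients $w,c$ lie in $[-1,1]$. The \emph{shape} of the system is everything except the values of the coefficients. For a family $G=(G_\rho)$, put
\[
\mathrm{cost}(G)\triangleq\sum_{\rho,\bu}(|\bu|+2)\,|G_\rho(\bu)|^{1/(|\bu|+2)}.
\]

\begin{theorem}[Encoding of word systems]\label{thm:encode}
To every word system one can assign a transition matrix $\alpha$ with $\alpha^2=\Pi$, and a constant $\varepsilon_0>0$ that depends only on the shape, with the following properties.
\begin{enumerate}
\item[(a)] If the stationary chain is a two-block factor, then the system has a solution with all values in $[-1,1]$.
\item[(b)] If the system has a solution of cost at most $\varepsilon_0$, then the stationary chain is a two-block factor.
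\item[(c)] For rational coefficients, $\alpha$ is rational and computable from the system. If one coefficient varies in $(-1,1)$ and the others are fixed, then the set of types is fixed and the entries of $\alpha$ are rational functions of that coefficient.
\end{enumerate}
\end{theorem}

\section{Numerical Example}

Tables 1 and 2 of \cite{OAH} give parameters fitted to Weibo data with $Z=4$. A matrix with $\alpha^2=\Pi$ has trace $1$. The fitted matrices have traces $0.947$ for real news and $1.713$ for false news, so neither is universal. The obstruction already appears in the network of Figure 2 of that paper. With the real-news parameters, the edge $(6,14)$ must have type $2$ with probability about $0.17$ along $1\to6\to14$, and with probability about $0.05$ along $1\to2\to6\to14$. These observations concern the exact model on graphs with merging paths. They do not affect the model on a cascade tree, or the measured accuracy of the detector in \cite{OAH}.

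\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:char}}

If (iii) holds, then $W_{u,v}=f(X_u,X_v)$ proves (i). Clearly (i) implies (ii). We assume (ii) and prove (iii) in two steps.

\paragraph{From sparse networks to complete arrays.} Call an increasing sequence in $[n]$ a \emph{route}. We claim that for each $n$ there is a random array $(Y_{ij})_{1\le i<j\le n}$ whose entries along every route form the stationary chain. By compactness, it suffices to achieve this up to an error that tends to zero with a parameter $\varepsilon\in(0,1)$. Put
\[
B=\lceil1/\varepsilon\rceil^{(2Z)^n},\qquad \delta=\varepsilon/(3B^2),\qquad D=24/\delta^2.
\]

Take disjoint sets $V_1,\ldots,V_n$ of size $N$, and write $\mu(I)=|I|/N$. For $i<j$, include each edge from $V_i$ to $V_j$ independently with probability $D/N$. Let $e(I,J)$ count the edges from $I\subseteq V_i$ to $J\subseteq V_j$. By Bernstein's inequality, it deviates from its mean by more than $\delta DN/2$ with probability at most $2\exp(-2N)$. There are at most $n^24^N$ pairs $(I,J)$. The expected number of undirected cycles shorter than $g$ is bounded as $N\to\infty$. Deleting an edge from each such cycle gives, for large $N$, a graph of girth at least $g$ with
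\[
|e(I,J)/(DN)-\mu(I)\mu(J)|\le\delta\quad\text{for all }I,J.
\]
Join a source to each vertex by a separate path of length $L\ge g$. Take $L$ so large that $\eta\alpha^L$ is within $\varepsilon$ of $\pi$ for every $\eta$. By (ii), there are random types that form, along every path inside $\bigcup V_i$, the chain with initial law $\eta\alpha^L$.

A \emph{step} from $v\in V_i$ to $V_j$ moves to a uniform out-neighbor in $V_j$, and is killed if there is none. Let $\nu(I,J)$ be the probability that a step from a uniform vertex starts in $I$ and ends in $J$. Apply the last display with $J=V_j$ to the vertices with more than $D$ out-neighbors in $V_j$, and to the remaining ones. This gives $N^{-1}\sum_v|\deg_j(v)/D-1|\le2\delta$, and hence
\begin{equation}\label{eq:mix}
|\nu(I,J)-\mu(I)\mu(J)|\le3\delta.
\end{equation}

Condition on the types. For a route $\mathbf i$ and a word $\mathbf z$, let $\varphi_{\mathbf i,\mathbf z}(v)$ be the probability that the walk from $v$ along $\mathbf i$ survives and reads $\mathbf z$. Partition each $V_i$ into at most $B$ cells, on which all these functions vary by at most $\varepsilon$. Choose independent cells $I_i\subseteq V_i$ with probabilities $\mu(I_i)$. Then draw the $Y_{ij}$ independently, each with the law of the type of a step conditioned to go from $I_i$ to $I_j$. If $\nu(I_i,I_j)=0$, use any law.

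Let $\psi_{\mathbf i,\mathbf z}(I)$ be the probability that $Y$ reads $\mathbf z$ along $\mathbf i$, given that the first cell is $I$. Let $\bar\varphi_{\mathbf i,\mathbf z}(I)$ be the mean of $\varphi_{\mathbf i,\mathbf z}$ on $I$. Primes denote removal of the first step, and $r(I,J)$ is the conditional probability that this step has type $z_1$. Then
\[
\Big|\mu(I)\bar\varphi(I)-\sum_J\nu(I,J)r(I,J)\bar\varphi'(J)\Big|\le\varepsilon\mu(I),
\qquad
\psi(I)=\sum_J\mu(J)r(I,J)\psi'(J).
\]
By \eqref{eq:mix}, each step increases $\sum_I\mu(I)|\bar\varphi(I)-\psi(I)|$ by at most $\varepsilon+3\delta B^2=2\varepsilon$. So the array, and the walk from a uniform vertex, read $\mathbf z$ with probabilities that differ by at most $2n\varepsilon$.

Now average over the types. The walk is independent of them. Its probability of reading $\mathbf z$ is therefore its survival probability times the probability of $\mathbf z$ under the chain started from $\eta\alpha^L$. Summing over $\mathbf z$ shows that the survival probability is at least $1-2n\varepsilon Z^n$. This proves the claim.

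\paragraph{From arrays to features.} Fix $l$. Color each $l$-subset of $[n]$ by the law of its subarray, using a bounded number of colors, so that laws of equal color are within $1/l$ in total variation. For large $n$, Ramsey's theorem gives a monochromatic set of size $2l$. Keep its first $l$ elements. Any two equally large subsets of these are initial segments of $l$-subsets of the same color, so their subarrays have laws within $1/l$.

A subsequential limit as $l\to\infty$ is an infinite array $(Y_{ij})_{i<j}$ whose law is invariant under passing to subsequences of indices. Its superdiagonal $(Y_{i,i+1})$ is the stationary chain. By Kallenberg's representation theorem \cite[Chapter 7]{Kal}, every array with this invariance has the law of $(F(U,U_i,U_j,U_{ij}))_{i<j}$, for a measurable $F$ and independent uniform variables. Given $U$, the superdiagonal is the path process of a feature model. Thus the law of the chain is a mixture of laws of two-block factors. It is ergodic, hence extreme among stationary laws, so almost every component equals it. This proves (iii). \qed

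\subsection{Proof of Corollary~\ref{cor:four}}

If $\alpha$ is universal, then $\mathcal G_5$ carries $(\pi,\alpha)$ by Theorem~\ref{thm:char}. The edges $(s,v_1)$ and $(v_3,v_4)$ are two steps apart on one path and three on the other. Since $\pi>0$, carrying $(\pi,\alpha)$ forces $\alpha^2=\alpha^3$, and so $\alpha^2=\lim_n\alpha^n=\Pi$. Conversely, every stationary one-dependent Markov chain with at most four states is a two-block factor \cite{AGK}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use Theorem~\ref{thm:encode}, which is proved independently below. Let $\calK\subseteq\{1,2,\ldots\}$ be an r.e.-complete set.

\paragraph{A machine.} A configuration of a two-stack machine consists of a state $q$ and a pair $\bu$ of stacks, each written with its top first. A rule $(q,\bb)\to(q',\bb')$ sends $(q,\bb\bu)$ to $(q',\bb'\bu)$, where the words in $\bb,\bb'$ have length at most one. Fix a machine with $r$ rules, at most one of which applies to any configuration, with two properties.
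\begin{enumerate}
\item[(M1)] The run $\mathsf c_0,\mathsf c_1,\ldots$ from state $q_0$ and empty stacks is infinite. At time $t$ the stacks hold at most $C\sqrt t$ letters.
\item[(M2)] Whenever the run is in a distinguished state $q^\star$, the stacks have the form $(\mathtt 1^n\#u,\#u')$. The values of $n$ that occur are exactly the elements of $\calK$.
\end{enumerate}
To obtain it, take a one-tape Turing machine that enumerates $\calK$, and keep the two halves of its tape on the stacks. Make it sweep over all used cells before it uses a new one. Then using $j$ cells takes $\Omega(j^2)$ steps, which gives (M1).

Give these $r$ rules weight $1/(2r)$. Add two states $q_+,q_-$ and the following rules, with weights shown above the arrows. Here $\gamma\in(0,1)$ is a parameter.
\begin{align*}
(q_+,\mathtt 1,\varnothing)&\xrightarrow{\;2\;}(q_+,\varnothing,\mathtt 1), &
(q_+,\#,\varnothing)&\xrightarrow{\;1\;}(q_-,\#,\varnothing),\\
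(q_-,\varnothing,\mathtt 1)&\xrightarrow{\;1\;}(q_-,\mathtt 1,\varnothing), &
(q_-,\varnothing,\#)&\xrightarrow{\;\gamma\;}(q_+,\varnothing,\#).
\end{align*}
From $(q_+,\mathtt 1^n\#u,\#u')$, they move the $n$ ones to the second stack and back. This is a cycle of length $2n+2$, whose weights have product $2^n\gamma$. Each configuration on it has exactly one predecessor.

\paragraph{The system.} Introduce an unknown $G_\rho$ for each rule $\rho:(q,\bb_\rho)\to(q',\bb'_\rho)$, and let $w_\rho$ be the weight of the rule. Write $F_q$ for $\sum_{\rho\text{ leaves }q}\bb_\rho G_\rho$. For each state $q$, impose
\begin{equation}\label{eq:machine}
F_q=\sum_{\rho\text{ enters }q}w_\rho\bb'_\rho G_\rho+\ind\{q=q_+\}F_{q^\star}+\ind\{q=q_0\}\,c\mathbf 1,
\end{equation}
where $c\in(0,1)$ is a rational constant chosen below. After rearranging and dividing by $2$, this is a word system. Let $\alpha_\gamma$ be its matrix, and let $Z_0$ be the number of types, which does not depend on $\gamma$.

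Since at most one rule applies to a configuration, $G_\rho(\bu)=F_q(\bb_\rho\bu)$ whenever $\rho$ leaves $q$. Solutions therefore correspond to functions $F$ on configurations that vanish where no rule applies, and that equal the weighted sum over predecessors plus the last two terms of \eqref{eq:machine}. We show that, for $n_0\ge1$,
\begin{equation}\label{eq:reduction}
\alpha_{2^{-n_0}}\text{ is universal}\iff n_0\notin\calK.
\end{equation}

Suppose that $\alpha_\gamma$ is universal. By Theorems~\ref{thm:char} and~\ref{thm:encode}(a), there is a bounded solution. A configuration of the original machine has at most $r$ predecessors, each with weight $1/(2r)$. On these configurations, \eqref{eq:machine} is thus a contraction in the supremum norm. Its only bounded solution is
\begin{equation}\label{eq:run}
F(\mathsf c)=c\sum_{t:\,\mathsf c_t=\mathsf c}(2r)^{-t}.
\end{equation}
If $n\in\calK$, then $F_{q^\star}(\bu)>0$ for some $\bu=(\mathtt 1^n\#u,\#u')$. By (M2), the term $F_{q^\star}$ in \eqref{eq:machine} contributes to the cycle through $(q_+,\bu)$ only at that configuration. Going once around the cycle gives
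\begin{equation}\label{eq:cycle}
(1-2^n\gamma)F_{q_+}(\bu)=F_{q^\star}(\bu).
\end{equation}
Hence $\gamma\ne2^{-n}$.

Conversely, let $\gamma=2^{-n_0}$ with $n_0\notin\calK$. Then $|1-2^n\gamma|\ge1/2$ for all $n\in\calK$. Define $F$ by \eqref{eq:run} on the run, by \eqref{eq:cycle} and the rule weights on the corresponding cycles, and as zero elsewhere. This is a solution, and it is a sum of contributions from the times $t$. Put $m_t=C\sqrt t+2$. Time $t$ contributes the value $c(2r)^{-t}$ to $G$. If the machine announces $n$ at that time, it also contributes $2n+2$ values of modulus at most $2^{n+1}c(2r)^{-t}$, at pairs with $|\bu|+2\ge n+2$. All these values are at pairs with $|\bu|+2\le m_t$. Since roots are subadditive,
\[
\mathrm{cost}(G)\le\sum_{t\ge0}4m_t^2\,(c\,2^{-t})^{1/m_t}.
\]
This series converges, does not depend on $n_0$, and tends to zero with $c$ by dominated convergence. Fix $c$ so that it is at most $\varepsilon_0$. Theorem~\ref{thm:encode}(b) now completes the proof of \eqref{eq:reduction}.

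\paragraph{Consequences.} Splitting a type in two by an independent fair coin preserves the Markov property and one-dependence. It also does not change whether the chain is a two-block factor. So we may assume $Z=Z_0$.

Hardness in (i) follows from \eqref{eq:reduction}. Whether a given network carries $(\pi,\alpha)$ is a rational linear feasibility problem, so non-universality is recursively enumerable. If (ii) failed, the set of $\gamma$ for which $\alpha_\gamma$ is universal would be a finite union of points and intervals. Then $\calK$ would be finite or cofinite, which is false. Finally, by the Tarski--Seidenberg theorem, the matrices for which all networks with at most $n$ users carry $(\pi,\alpha)$ form a semialgebraic set. It contains the universal matrices, and by (ii) the inclusion is strict. This proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:encode}}

We construct a finite feature model, the \emph{base model}, and read $\alpha$ from its law on two consecutive edges. Any feature model with the same two-edge law must imitate the base model, except that it may choose certain signs. Correlations of these signs define series $G_\rho$. The Markov property will hold only if these series solve the system.

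\subsubsection{Normal form}

Fix a pair $\mathbf a$ consisting of a letter and the empty word. Replace each term $w\,\bb G_\rho$ by $\bb G'$, with a new unknown $G'$, and add the equation $w\,\mathbf aG_\rho-\mathbf aG'=0$. Solutions extend uniquely, and their cost grows by at most a factor depending on the shape. Add unused unknowns until there are $2^k-1$ of them, and insert terms $0\cdot\mathbf aG_\rho$ where needed. The system becomes
\begin{equation}\label{eq:system}
\sum_{\rho\in\calR}w_{q\rho}\,\bb_{q\rho}G_\rho=c_q\mathbf 1\quad(q\in\calQ),\qquad \calR=\mathbb F_2^k\setminus\{0\},
\end{equation}
with $w_{q\rho}=1$ whenever $\bb_{q\rho}=(\varnothing,\varnothing)$. It suffices to treat this form. Define
\[
\kappa=2^{k+|\calQ|+1},\qquad p=\frac1{4(|\Sigma|+1)},\qquad \lambda=\frac{2p}{3\kappa^2},\qquad \tau=\frac{\kappa^2}{2^k}\ge1,\qquad N=\frac2\lambda .
\]
Note that $1/\lambda$ is an integer. For the remaining index $\rho=0$, put $\bb_{q0}=(\bot,\bot)$ and $w_{q0}=-c_q/\tau$, where $\bot$ is a new letter. Write $\bb_{q\rho}=(\beta^{\sL}_{q\rho},\beta^{\sR}_{q\rho})$. Factor $w_{q\rho}=w^{\sL}_{q\rho}w^{\sR}_{q\rho}$ by putting the weight on the first nonempty coordinate, if there is one, and taking every other factor to be $1$.

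\subsubsection{The base model}

\paragraph{Roles.} Each user has a role. The \emph{carrier} roles are $(S,\beta)$, with $S\in\{\sL,\sR\}$ and $\beta\in\Sigma\cup\{\bot\}$. Each has probability $p$. The remaining probability $1/2$ is divided equally among the \emph{probe} roles
\[
\mathsf H_0,\ldots,\mathsf H_3,\qquad \mathsf T,\qquad \mathsf C,\qquad \mathsf Y_{qj}\quad(q\in\calQ,\ j\in[N]).
\]
The outgoing edges of an $\sL$-carrier form its \emph{inner} side, and the incoming edges form its \emph{outer} side. For an $\sR$-carrier it is the other way around. The following ordered pairs of roles are \emph{adjacent}, for $\beta\in\Sigma$ and $\beta'\in\Sigma\cup\{\bot\}$:
\[
(\sL,\beta)\to(\sL,\beta'),\qquad(\sL,\bot)\to(\sR,\bot),\qquad(\sR,\beta')\to(\sR,\beta).
\]
An edge of the middle kind is called \emph{central}, and is inner at both ends. The other two kinds are inner at one end and outer at the other.

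\paragraph{Secrets.} A carrier with role $(S,\beta)$ has a secret $d=(\rho,e,\iota,\omega,\theta,g,y)$. The components
\[
\rho\in\mathbb F_2^k,\qquad e\in\{\pm1\}^{\calQ},\qquad \iota,\omega\in\{\pm1\},\qquad\theta\in\{0,\pm1\}
\]
are independent and uniform. Given these, the $g_q\in\{\pm1\}$ are independent with means $w^S_{q\rho}$. Define the \emph{response}
\begin{equation}\label{eq:response}
a_q\triangleq e_q\,\omega\,\ind\{\beta^S_{q\rho}=\varnothing\}
+\lambda^{-1}e_q\,g_q\,\theta\,\iota\,\ind\{\beta^S_{q\rho}=\beta\}.
\end{equation}
Given all of the above, the vectors $y_q\in\{\pm1\}^N$ are independent and uniform subject to
\begin{equation}\label{eq:sum}
\textstyle\sum_jy_{qj}=2a_q.
\end{equation}
Let $d^*$ be obtained from $d$ by negating $\omega$ and every $y_q$ with $\beta^S_{q\rho}=\varnothing$. This involution preserves the law of $d$.

\paragraph{Shares.} Encode $d$ as a vector over $\mathbb F_2$, with one coordinate for each bit or sign and two for $\theta$. The carrier holds four \emph{shares} $h_0,\ldots,h_3$, uniform subject to $h_0+h_1+h_2+h_3=d$. Any three shares are independent, uniform, and independent of $d$. Each side of the carrier has a key, a closed pair and an open pair:
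\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
side & key & closed pair & open pair\\
\hline
inner & $(\rho,e,\iota)$ & $(h_0,h_1)$ & $(h_2,h_3)$\\
outer & $(\rho,e,\omega)$ & $(h_0,h_2)$ & $(h_1,h_3)$\\
\hline
\end{tabular}
\end{center}
A key is a coordinate projection of $d$ onto $\mathbb F_2^{k+|\calQ|+1}$, a space of size $\kappa$. The \emph{lock} of a side is the same projection of the sum of its closed pair. The two locks are independent, uniform, and independent of $d$.

\paragraph{Types.} The type of an edge records the roles of its ends. In the following cases it also contains a report.
\begin{enumerate}
\item An edge between a carrier and $\mathsf H_i$, in either direction, reports $h_i$.
\item An edge between the outer side of a carrier and $\mathsf Y_{qj}$ reports the $y_{qj}$-coordinate of each of the four shares. With $\mathsf T$ in place of $\mathsf Y_{qj}$, it reports their $\theta$-coordinates.
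\item An edge between the inner side of a carrier and $\mathsf C$ reports $v=d+d^*$ and the four cosets $h_i+\{0,v\}$.
\item On an edge between adjacent roles, each end uses the side on which the edge lies. If the locks differ, the edge is a \emph{miss} and reports both closed pairs. If they agree, it is a \emph{link} and reports both open pairs. The type says which case occurred.
\end{enumerate}
On a link, the locks cancel in the sum of the two keys, so this sum can be computed from the report. The link is \emph{active} if the computed sum is zero. An active link also reports a \emph{sign} $\ell\in\{\pm1\}$ for each end at which it is inner. The signs are drawn independently, each with mean equal to the value of $\theta$ at its end.

This defines the base model. Discard the types of probability zero, and let $\pi(z)\alpha(z'|z)$ be the law of two consecutive types. Assertion (c) follows, since the coefficients enter only through the means of the $g_q$.

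\subsubsection{What two consecutive edges force}

Call a feature model \emph{rigid} if its features determine roles, with the base law, and shares of the carriers, such that the following hold almost surely. Secrets, keys and locks are computed from the shares as before.
\begin{enumerate}
\item[(R1)] Everything that a type reports about roles and shares is true.
\item[(R2)] The secret lies in the support of its base law. Given the role, the tuple consisting of $\rho,e,\iota,\theta,g$ and the inner lock has its base law.
\item[(R3)] An edge between adjacent roles is an active link exactly when the locks agree and the keys agree.
\item[(R4)] The sign of an end with $\theta\ne0$ equals $\theta$.
\end{enumerate}

\begin{lemma}\label{lem:rigid}
A feature model with the same two-edge law as the base model is rigid.
\end{lemma}

\begin{proof}
Given $X_2$, the types of $X_1\to X_2$ and $X_2\to X_3$ are independent. They report the same role for the middle user, so this role is a function of $X_2$. Apply the same argument conditionally on both neighbors of a carrier having role $\mathsf H_i$. This defines $h_i$ as a function of the carrier's feature.

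Every report about shares is a list of statements about individual shares. Consider a statement about $h_i$, and condition the neighbor on the opposite side of that carrier to have role $\mathsf H_i$. This event has positive probability and is independent of the given edge. A false statement would produce a pair of types that has probability zero in the base model. This proves (R1).

By (R1), the report to $\mathsf C$ places the secret in a set $\{d_0,d_0^*\}$ within the base support. It also determines the tuple in (R2), because $v$ vanishes in the relevant coordinates. The report has its base law, so (R2) follows.

Fix adjacent roles. By (R1), a miss implies that the locks differ. At least one lock is inner, hence uniform by (R2), and the two users are independent. So the locks differ with probability $1-1/\kappa$. This is also the probability of a miss, and therefore the two events coincide. Now (R3) follows from (R1). For (R4), place a probe $\mathsf T$ on the outer side of the end in question.
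\end{proof}

Let $\bu=(u_1\cdots u_i,\,u'_1\cdots u'_j)$ and $m=|\bu|+2$. We say that users $X_1,\ldots,X_m$ \emph{spell} $\bu$ if their roles are
\[
(\sL,u_1),\ldots,(\sL,u_i),(\sL,\bot),(\sR,\bot),(\sR,u'_j),\ldots,(\sR,u'_1).
\]
If they spell $\bu$ and all $m-1$ edges of $X_1\to\cdots\to X_m$ are active links, then each user has one sign. In that case let $S_\bu$ be the product of the $m$ signs, and otherwise let $S_\bu=0$. This is a function of the types. In a rigid model, define
\begin{align*}
\Gamma_\rho(\bu)&\triangleq\E\big[\ind\{\rho(X_1)=\rho\}\,\omega(X_1)\,S_\bu\,\omega(X_m)\big],\\
M_q(\bu)&\triangleq\E\big[a_q(X_1)\,S_\bu\,a_q(X_m)\big].
\end{align*}

\begin{lemma}\label{lem:identity}
In a rigid model, $M_q=\sum_{\rho\in\calR}w_{q\rho}\bb_{q\rho}\Gamma_\rho-c_q\mathbf 1$ for every $q$.
\end{lemma}

\begin{proof}
When $S_\bu\ne0$, all $m$ users have the same $(\rho,e)$ by (R3). The two factors $e_q$ therefore cancel. We split $M_q(\bu)$ according to the common value of $\rho$.

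Let $\rho\ne0$. If $\beta^{\sL}_{q\rho}=\varnothing$, the left response contributes $\omega(X_1)$, and $w^{\sL}_{q\rho}=1$. Otherwise the term vanishes unless the first word of $\bu$ begins with $\beta^{\sL}_{q\rho}$. In that case $X_2$ is an $\sL$-carrier, and we integrate out $X_1$ and the first edge. By (R4), $\theta(X_1)$ times the sign of $X_1$ equals $\ind\{\theta(X_1)\ne0\}$. On an active link, $\iota(X_1)=\omega(X_2)$. By (R2) and (R3), given $X_2$, the probability that $X_1$ has the required role, has $\theta\ne0$, and makes the link active is $p\cdot\frac23\cdot\kappa^{-2}=\lambda$. On this event $g_q(X_1)$ has mean $w^{\sL}_{q\rho}$. So the integration removes the first letter and leaves the factor $w^{\sL}_{q\rho}\,\omega(X_2)$. The right end is treated in the same way. The contribution of $\rho$ is thus $w_{q\rho}(\bb_{q\rho}\Gamma_\rho)(\bu)$.

For $\rho=0$, both end letters must be $\bot$, so $\bu$ is the empty pair. On an active central link $\iota(X_1)=\iota(X_2)$. The contribution is $\lambda^{-2}(2p/3)^2\,2^{-k}\kappa^{-2}w_{q0}=\tau w_{q0}=-c_q$.
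\end{proof}

\subsubsection{Planting a family of series}

Let $G=(G_\rho)_{\rho\in\calR}$ have cost at most $\lambda/2$. We modify the signs of the base model so that $\Gamma=G$. Give each user a fair sign $\zeta$ and a \emph{tag}, independent of each other and of everything else. For $m=|\bu|+2$ and $i\in[m]$, the tag $(\rho,\bu,i)$ has probability
\[
t_{\rho\bu}=\frac2\lambda\Big(\frac{|G_\rho(\bu)|}{\tau}\Big)^{1/m}.
\]
These probabilities sum to at most one, and the remainder goes to a null tag.

Let $\xi_{\rho\bu i}(x)$ vanish unless $x$ has tag $(\rho,\bu,i)$, has the $i$th role in the spelling of $\bu$, has index $\rho$, and has $\theta=0$. In that case let it equal $\omega(x)$ for $i\in\{1,m\}$, and $\zeta(x)$ for $1<i<m$. For $i=1$, multiply it also by $\operatorname{sgn}G_\rho(\bu)$. Put
\[
\Delta(x,x')\triangleq\sum_{\rho,\bu}\ \sum_{i=1}^{|\bu|+1}\xi_{\rho\bu i}(x)\,\xi_{\rho\bu,i+1}(x').
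\]
At most one summand is nonzero. In the \emph{planted model}, the signs on an active link have law
\begin{equation}\label{eq:signs}
\prod\frac{1+\ell\theta}{2}+\Delta(x,x')\prod\frac{\ell}{2},
\end{equation}
where both products run over the one or two inner ends. This is a probability law, because $|\Delta|\le1$, and $\Delta\ne0$ forces $\theta=0$ at both ends. The planted model is rigid by construction. For $G=0$ it has the path process of the base model.

We will use the following observation twice. Consider consecutive users joined by links. Take a product that contains $\Delta$ for the links in a nonempty set $J$, and that does not otherwise involve the $\zeta$'s. Along an interval of $J$, the position in the tag increases by one at each step. If an endpoint of the interval has an interior position, its $\zeta$ occurs once and averages to zero. So every maximal interval of $J$ spells a whole pair, and contains a central link. But consecutive links include at most one central link. We conclude:
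\begin{enumerate}
\item[$(\ast)$] After averaging over the $\zeta$'s, the product vanishes unless $J$ is a single interval $X_i\to\cdots\to X_j$ with tags $(\rho,\bu',1),\ldots,(\rho,\bu',|\bu'|+2)$. In that case $X_i$ is an $\sL$-carrier, $X_j$ is an $\sR$-carrier, and the $\Delta$'s contribute $\omega(X_i)\omega(X_j)$ times a function of the tags, roles, $\rho$'s and $\theta$'s of $X_i,\ldots,X_j$.
\end{enumerate}

\begin{lemma}\label{lem:plant}
In the planted model, $\Gamma_\rho=G_\rho$ for all $\rho\in\calR$.
\end{lemma}

\begin{proof}
By \eqref{eq:signs}, the product of the signs on an active link has mean $\prod\theta+\Delta$. Expand $\Gamma_\rho(\bu)$ accordingly. The bits $\omega(X_1)$ and $\omega(X_m)$ occur in none of the compared keys, so they must be cancelled by the $\Delta$'s. By $(\ast)$, the only surviving term has $\Delta$ on every link, with tags $(\rho,\bu,1),\ldots,(\rho,\bu,m)$. The required tags and roles, together with $\theta=0$ at every user, have probability $(t_{\rho\bu}p/3)^m$. Given these, all links are active with common index $\rho$ with probability $2^{-k}\kappa^{-2(m-1)}$. Hence
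\[
\Gamma_\rho(\bu)=\operatorname{sgn}(G_\rho(\bu))\,\tau\,(t_{\rho\bu}\lambda/2)^m=G_\rho(\bu).\qedhere
\]
\end{proof}

\subsubsection{The Markov property}

\begin{lemma}\label{lem:markov}
We have $\alpha^2=\Pi$. If all $M_q$ vanish in a planted model, then its path process is the stationary chain with matrix $\alpha$.
\end{lemma}

\begin{proof}
Fix any planted model, and let $P$ be the law of its path process. If $z$ is not a link, then $T_z(x,x')$ is a function of $x$ times a function of $x'$. If $z$ is a link, then $T_z$ is the product of three factors:
\begin{itemize}
\item the indicator that the roles and open pairs are as reported;
\item the \emph{key indicator}, that the two keys have the sum computed from the report;
\item the expression \eqref{eq:signs}, if the link is active.
\end{itemize}
Define $\bar T_z$ by replacing the key indicator with $1/\kappa$ and $\Delta$ with $0$. Then $\bar T_z(x,x')=A_z(x)B_z(x')$ for every $z$, with nonnegative functions that do not depend on $G$. The resulting path weights are
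\begin{equation}\label{eq:product}
\bar P(z_1,\ldots,z_n)=\E[A_{z_1}]\prod_{i<n}\E[B_{z_i}A_{z_{i+1}}]\;\E[B_{z_n}].
\end{equation}
Both $P$ and $\bar P$ factorize across edges that are not links. To compare them, it suffices to consider one maximal run of links $X_1\to\cdots\to X_m$, with $m\ge2$, together with the conditions that the neighboring edges impose on its ends. We condition on the roles, which are some $\sL$-carriers followed by some $\sR$-carriers; either group may be empty. Call an end of the run outer or inner according to its side that faces away from the run. If both groups are present, both ends are outer. Otherwise exactly one end is outer.

\emph{Step 1: removing the shares.} Integrate out the shares, given the secrets. At an interior user, the two links prescribe only $h_1,h_2,h_3$, which gives a constant. At an end, the link prescribes an open pair. If the neighboring edge is absent, has no report, is a miss, or joins a probe $\mathsf H_i$, then again at most three shares are involved. The reports to $\mathsf T$, $\mathsf Y_{qj}$ and $\mathsf C$ prescribe the images of all four shares under one linear map. This amounts to prescribing the image of $d$ and the images of three shares that include the open pair. The report to $\mathsf C$ also prescribes $d+d^*$.

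Thus, up to a constant common to $P$ and $\bar P$, only one factor remains at each end. At an inner end it is a function of the secret that is invariant under $d\mapsto d^*$. At an outer end it is a function of $\theta$, or it is $(1\pm y_{qj})/2$. Now average over the $y$'s. The factor at an inner end becomes independent of $\omega$, and $y_{qj}$ becomes $2a_q/N$. By linearity, we may assume that the factor at each outer end is either a function of $\theta$ or a response $a_q$. In the latter case we call the end \emph{marked}.

Expand the product of the expressions \eqref{eq:signs}, and let $J$ be the set of links at which the $\Delta$-term is chosen.

\emph{Step 2: the main term.} Suppose that $J$ is empty and no end is marked. The inner key of an outer end is uniform and independent of its $\theta$, and it appears in just one key indicator. That indicator may therefore be replaced with $1/\kappa$. The same then applies to the next user. Proceeding inward from the outer ends replaces all key indicators, so this term is the same for $P$ and $\bar P$. For $\bar P$ there are no other terms, since $\E[a_q\mid\theta]=0$.

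\emph{Step 3: the other terms.} We show that every other term vanishes unless both ends are marked, all links are active, and the term depends on the reported signs as a multiple of their product $\ell_1\cdots\ell_m$. We use two symmetries. To \emph{flip a link} is to negate the two bits, each an $\iota$ or an $\omega$, that its keys compare. To \emph{flip an outer end} is to negate its $\omega$. Both preserve the law and all key indicators. We refer to the two summands in \eqref{eq:response} as the $\omega$-part and the $\iota$-part. The $\iota$-part is odd in $\theta$. If the link at that end is not in $J$, it can survive only against the term $\ell\theta$ in \eqref{eq:signs}. This makes the link active and produces the sign of that end as a factor.

First let $J$ be empty, and suppose by symmetry that $X_1$ is marked. Flipping both this end and the first link negates $a_q(X_1)$. No other factor changes, unless $m=2$ and $X_2$ is marked too. Here we use that the factor at an inner end does not depend on $\omega$. In the exceptional case, flipping each end separately removes both $\omega$-parts. The $\iota$-parts then force an active link and the factor $\ell_1\ell_2$.

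Next let $J$ be nonempty. By $(\ast)$, we may assume that it is an interval $X_i\to\cdots\to X_j$ containing the central link. Its links are active, and they supply the factors $\ell_i\cdots\ell_j$ and $\omega(X_i)\omega(X_j)$. If $i=1$, flipping this end shows that it must be marked. If $i>1$, flip the link $X_{i-1}\to X_i$. This negates $\omega(X_i)$, so the term vanishes unless $i=2$ and it contains the $\iota$-part of a response at $X_1$. In that case the first link must be active, and it supplies $\ell_1$. The same argument applies at $X_j$. This proves the assertion of Step 3.

\emph{Step 4: conclusion.} If the two ends are marked by $a_q$ and $a_{q'}$ with $q\ne q'$, then negating $e_q$ at all users shows that the term vanishes. So the remaining terms have the same $q$ at both ends, and the run spells a pair $\bu$. Their sum over $J$ has the form $K\ell_1\cdots\ell_m$. Multiplying by $\ell_1\cdots\ell_m$ and summing over the signs gives
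\[
M_q(\bu)=p^m\kappa^{-(m-1)}\,2^mK,
\]
where the first two factors are the probabilities of the roles and of agreeing locks. Hence $P=\bar P$ if all $M_q$ vanish.

A run with two marked ends needs at least three edges. So in every planted model, including the one with $G=0$, we have $P=\bar P$ on one and two edges. By \eqref{eq:product},
\[
\pi(z)=\E[A_z]\,\E[B_z],\qquad\alpha(z'|z)=\E[B_zA_{z'}]\,\E[B_{z'}]/\E[B_z].
\]
Thus $\bar P$ is the law of the stationary chain, which proves the second assertion of the lemma. On three edges, $P-\bar P$ is nonzero only when the middle edge is an active link, and it is then a multiple of the product of that link's signs. It therefore vanishes when summed over the middle type. Under $P$ the first and third types are independent, so $\alpha^2=\Pi$. In particular, $\alpha$ is irreducible and aperiodic.
\end{proof}

\subsubsection{Completion of the proof}

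For (b), let $G$ solve \eqref{eq:system} with cost at most $\lambda/2$. By Lemmas~\ref{lem:identity} and~\ref{lem:plant}, all $M_q$ vanish in its planted model. By Lemma~\ref{lem:markov}, the chain is a two-block factor.

For (a), take a feature model whose path process is the chain. It is rigid by Lemma~\ref{lem:rigid}. If $z$ is the type of an edge between $\mathsf Y_{qj}$ and the outer side of a carrier, let $\chi_{qj}(z)\in\{\pm1\}$ be the value of $y_{qj}$ determined by the report. For other types, let $\chi_{qj}(z)=0$. Let $W_i$ be the type of $X_i\to X_{i+1}$, for $0\le i\le m$, and let $p_0$ be the probability of each probe role. By (R1), (R2) and \eqref{eq:sum},
\[
4p_0^2\,M_q(\bu)=\sum_{j,j'\in[N]}\E\big[\chi_{qj}(W_0)\,S_\bu\,\chi_{qj'}(W_m)\big].
\]
In the base model, $y_{qj}$ is a fair sign given the role, $\theta$ and an open pair, and for a link $z$ the function $A_z$ depends only on these. Since the two-edge law is given by \eqref{eq:product}, we get $\E[\chi_{qj}(W_0)\mid W_1=z]=0$ for every link $z$. By the Markov property, $W_0$ is independent of $W_2,\ldots,W_m$ given $W_1$. Each summand above therefore vanishes, and $M_q=0$. By Lemma~\ref{lem:identity}, the family $\Gamma$ solves \eqref{eq:system}, and its values lie in $[-1,1]$. \qed

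\section{Conclusion}

Requiring a Markov chain along every path is a strong constraint once paths merge. The matrices that meet it on all networks are those generated by i.i.d.\ user features. They are described by $\alpha^2=\Pi$ for at most four types, and cannot be recognized by any algorithm when there are many types. An auditor who needs an exact model on arbitrary graphs should therefore specify the feature model directly, or impose the Markov property only on the realized cascade tree. Our constant $Z_0$ is very large, and we have not tried to reduce it. We do not know the smallest number of types at which the problem becomes undecidable, or whether a single finite network can serve as a test for five types.

\end{document}
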